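\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{A short proof of the 1RSB free energy of unsupervised\\ and supervised dense associative memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memories can infer archetypes from noisy examples, with or without a teacher. Under self-averaging assumptions, Albanese, Alessandrelli, Annibale and Barra obtained their free energy and self-consistency equations at one step of replica symmetry breaking. We prove this result for both protocols with one Gaussian integration by parts and one evaluation of a product measure. The argument uses Guerra's interpolating model, but needs no separate calculation for each family of Gaussian variables, no probability cascades and no extremization. For interactions of order at least three, an appendix also justifies the Gaussian description of the non-retrieved archetypes, which is the starting point of the original result.
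\end{abstract}

\section{Introduction}

The statistical mechanics of associative memory goes back to Hopfield \cite{Hopfield} and to Amit, Gutfreund and Sompolinsky \cite{AGS}. When $N$ neurons interact in groups of $P$, the number of patterns they can store grows to order $N^{P-1}$ \cite{Gardner}, and the network is called a dense associative memory (DAM) \cite{KH}. In the versions studied in \cite{unsup,super}, the couplings are built from noisy examples of hidden archetypes. The examples are either pooled (unsupervised protocol) or first sorted by archetype (supervised protocol).

The analysis in \cite{unsup,super} is replica symmetric. Albanese, Alessandrelli, Annibale and Barra extended it to one step of replica symmetry breaking (1RSB). Their main result \cite[Propositions 1 and 2]{AAAB} gives the free energy and four self-consistency equations, provided that the order parameters self-average along Guerra's interpolation \cite{Guerra}.

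Two ways of differentiating along this interpolation are in use. The first integrates by parts in each family of Gaussian variables in turn, differentiates the Gibbs averages and the hierarchical weights, and recombines the terms; see \cite[Lemma 3]{Guerra} and \cite[Appendix B.1]{AAAB}. The second, due to Aizenman, Sims and Starr \cite{ASS}, attaches a Ruelle probability cascade to the system. The derivative is then short, but results on Poisson--Dirichlet processes are needed to evaluate the one-body term and to recover the averages in which the assumptions are stated \cite{PT}. Recent treatments such as \cite{CCM} take this second route. In \cite{AAAB} the self-consistency equations require a further calculation, in which the free energy is extremized.

Our proof rests on two observations.
\begin{enumerate}
\item Multiply the Gibbs weight by the hierarchical weight before differentiating anything. In the notation of Section \ref{sec:analysis}, the product $p$ satisfies
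\begin{equation}\label{eq:logp}
\ln p(\sigma)=H_t(\sigma)-(1-\theta)\ln Z-\ln\E_2Z^\theta .
\end{equation}
One directional derivative of this identity handles all the Gaussian variables at once. Its three terms are the three overlap terms of Guerra's formula.
\item The assumptions apply in particular at $t=0$, where the sites are independent. There the mean values of the four order parameters are exactly the right-hand sides of the four self-consistency equations, so nothing has to be extremized.
\end{enumerate}
The interpolation and the formula in Lemma \ref{lem:der} are Guerra's, and densities such as $p$ are known as multiscale measures \cite{CM}. The link between self-consistency and the overlaps at $t=0$ is used, in the opposite direction, in Talagrand's proof of the Parisi formula \cite{Talagrand}. Our contribution is the shorter derivation, which uses no result of spin glass theory.

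Section \ref{sec:unsup} treats the unsupervised model, Section \ref{sec:sup} the supervised one, and Section \ref{sec:concl} concludes. The whole proof is in Section \ref{sec:analysis} and Appendix \ref{app:lemma}. Appendices \ref{app:gauss} and \ref{app:cor} contain complements on which it does not depend.

\section{Unsupervised dense associative memories}\label{sec:unsup}

We recall the model in Section \ref{sec:model}, and obtain its free energy and order parameters in Section \ref{sec:analysis}.

\subsection{Model and definitions}\label{sec:model}

Fix integers $P\ge2$ and $M\ge1$, a dataset quality $r\in(0,1]$ and an inverse temperature $\beta>0$. The archetypes $\xi^1,\dots,\xi^K\in\{-1,1\}^N$ have independent uniform entries. Each has $M$ examples $\eta^{\mu,a}$, obtained by flipping its entries independently with probability $(1-r)/2$. The load $\gamma$ is defined by $K/N^{P-1}\to2\gamma/P!$. We set
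\[
\rho=\frac{1-r^2}{Mr^2},\quad \rho_P=\frac{1-r^{2P}}{Mr^{2P}},\quad
\mathcal R=r^2(1+\rho),\quad \beta'=\frac{2\beta}{P!},\quad
\kappa=\frac{\beta'}2(1+\rho)^{P/2}.
\]
The letter $I$ runs over the $P$-element subsets of $\{1,\dots,N\}$, and $x_I=\prod_{i\in I}x_i$. Counting the tuples with a repeated index gives
\begin{equation}\label{eq:diag}
P!\sum_Ix_I=\Big(\sum_ix_i\Big)^P+O(N^{P-1})\qquad\text{uniformly on }[-1,1]^N.
\end{equation}

\begin{definition}
The Hamiltonian of the unsupervised DAM is
\begin{equation}\label{eq:Hebb}
\mathcal H(\sigma)=-N^{1-P}\sum_{\mu=1}^K\sum_IT^\mu_I\sigma_I,\qquad
T_I^\mu=\frac1{\mathcal R^{P/2}M}\sum_{a=1}^M\eta_I^{\mu,a}.
\end{equation}
For $\sigma,\tau\in\{-1,1\}^N$, the order parameters are
\[
m=\frac1N\sum_i\xi_i^1\sigma_i,\qquad
n_a=\frac r{\mathcal RN}\sum_i\eta_i^{1,a}\sigma_i,\qquad
q=\frac1N\sum_i\sigma_i\tau_i .
\]
We also write
\[
\hat\eta_i=\frac1{rM}\sum_a\eta_i^{1,a},\qquad
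n=\frac1M\sum_an_a=\frac1{(1+\rho)N}\sum_i\hat\eta_i\sigma_i .
\]
\end{definition}

By \eqref{eq:diag}, the first archetype contributes $NU+O(1)$ to $-\beta\mathcal H$, where
\[
U=\frac\kappa M\sum_an_a^P .
\]
Before stating their result, the authors of \cite{AAAB} replace the other archetypes by Gaussian couplings. Their interpolation and their proof concern the following model.

\begin{definition}\label{def:pressure}
Let $v\ge0$ and $J\in\mathbb R$. Let $X(\sigma)=c_N\sum_I\lambda_I\sigma_I$, where the $\lambda_I$ are i.i.d.\ standard Gaussian variables, independent of the dataset, and $c_N^2N^{P-1}/P!\to\beta'^2\gamma v/2$. The quenched pressure is
\[
\A_N=\frac1N\,\E\ln\sum_\sigma\exp\big[NJm+NU+X\big].
\]
\end{definition}

By \eqref{eq:diag}, uniformly in $\sigma$ and $\tau$,
\begin{equation}\label{eq:cov}
\frac{c_N^2}N\sum_I\sigma_I\tau_I=\zeta(q)+o(1),\qquad
\zeta(x):=\frac{\beta'^2\gamma v}2\,x^P .
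\end{equation}

\begin{remark}\label{rem:v}
The partition function \cite[(2.15)]{AAAB} is the case $v=(1+\sqrt{\rho_P})^2/(1+\rho)^P$, and $\A_N$ is denoted there by $-\beta'\mathcal F_N^{(P)}$. That value of $v$ comes from adding the standard deviations of two uncorrelated terms. The variance of $T_I^\mu$ is in fact $(1+\rho_P)/(1+\rho)^P$, the value used in \cite{unsup}. We leave $v$ free, so that both values are covered. Appendix \ref{app:gauss} relates Definition \ref{def:pressure} to the Hamiltonian \eqref{eq:Hebb}.
\end{remark}

\subsection{1RSB analysis via a single density}\label{sec:analysis}

Fix $\theta\in[0,1]$, $0\le\bar q_1\le\bar q_2\le1$ and $\bar m,\bar n\in\mathbb R$. Split the signal into its tangent at $n_1=\dots=n_M=\bar n$ and a remainder:
\[
U=L+D,\qquad L=\kappa\big[P\bar n^{P-1}n-(P-1)\bar n^P\big].
\]

\begin{definition}
Let $Y_i^{(1)},Y_i^{(2)}$ be further independent standard Gaussian variables, and let $A_1=\sqrt{\zeta'(\bar q_1)}$ and $A_2=\sqrt{\zeta'(\bar q_2)-\zeta'(\bar q_1)}$. For $t\in[0,1]$ put
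\begin{equation}\label{eq:Ht}
H_t(\sigma)=N(Jm+L+tD)+\sqrt t\,X+\sqrt{1-t}\sum_i\big(A_1Y_i^{(1)}+A_2Y_i^{(2)}\big)\sigma_i .
\end{equation}
Write $\E_2$ for the average over $Y^{(2)}$ alone and $\E$ for the average over all the disorder. The interpolating pressure is
\[
\A_N(t)=\frac1{N\theta}\,\E\ln\E_2Z^\theta,\qquad Z=\sum_\sigma e^{H_t(\sigma)},
\]
so that $\A_N(1)=\A_N$. For $\theta=0$, here and below, $\theta^{-1}\ln\E_2(\cdot)^\theta$ means $\E_2\ln(\cdot)$. With
\[
\omega(\sigma)=\frac{e^{H_t(\sigma)}}Z,\qquad W=\frac{Z^\theta}{\E_2Z^\theta},\qquad
p=W\omega,\qquad \bar p=\E_2\,p,
\]
the averages of functions of one and of two configurations are
\begin{gather*}
\langle f\rangle_t=\E\sum_\sigma p(\sigma)f(\sigma),\\
\langle f\rangle_{t,1}=\E\sum_{\sigma,\tau}p(\sigma)\bar p(\tau)f(\sigma,\tau),\qquad
\langle f\rangle_{t,2}=\E\sum_{\sigma,\tau}p(\sigma)\omega(\tau)f(\sigma,\tau).
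\end{gather*}
\end{definition}

Up to a deterministic constant, which affects no average, $H_t$ is the exponent in \cite[(2.24)]{AAAB}, with the field amplitudes of \cite[(2.38)]{AAAB}. In $\langle\cdot\rangle_{t,1}$ one may replace $p(\sigma)$ by $\bar p(\sigma)$, since the other factors do not depend on $Y^{(2)}$. The two-replica averages are therefore those of \cite[(2.32)--(2.33)]{AAAB}.

\begin{assumption}\label{ass:m}
For each $t\in[0,1)$ and each $a$, $\langle|m-\bar m|\rangle_t\to0$ and $\langle|n_a-\bar n|\rangle_t\to0$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:q}
For each $t\in[0,1)$ and $b=1,2$, $\langle(q-\bar q_b)^2\rangle_{t,b}\to0$ as $N\to\infty$.
\end{assumption}

\begin{remark}
These are the hypotheses used in \cite{AAAB}, with two omissions. We do not need the two-peak law of the overlap \cite[(2.20)]{AAAB}. Nor do we impose Assumption \ref{ass:q} at $t=1$, where $\bar p=\omega$ and it would force $\bar q_1=\bar q_2$. The self-averaging of the magnetizations is written in \cite{AAAB} without reference to $t$, and is applied at every $t$ in Lemma 1 of that paper. Corollary \ref{cor:end} shows that, for even $P$, assuming it at $t=1$ alone is also enough.
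\end{remark}

Let $(\xi,\hat\eta,Y^{(1)},Y^{(2)})$ be the variables attached to a single site. Define the effective field and its tilted average by
\[
g=J\xi+\beta'\frac P2(1+\rho)^{P/2-1}\bar n^{P-1}\hat\eta+A_1Y^{(1)}+A_2Y^{(2)},\qquad
\widetilde\E_2F=\frac{\E_2[F\cosh^\theta g]}{\E_2\cosh^\theta g}.
\]

\begin{proposition}\label{prop:unsup}
Under Assumptions \ref{ass:m} and \ref{ass:q}, the pressure converges and
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\A_N=\ln2+\frac1\theta\,\E\ln\E_2\cosh^\theta g-\kappa(P-1)\bar n^P+\Gamma,
\end{equation}
where
\[
\Gamma=\frac{\beta'^2\gamma v}4\Big[1-P\bar q_2^{P-1}+(P-1)\bar q_2^P-\theta(P-1)\big(\bar q_2^P-\bar q_1^P\big)\Big].
\]
Moreover,
\begin{equation}\label{eq:self}
\begin{aligned}
\bar m&=\E\big[\xi\,\widetilde\E_2\tanh g\big],&
\bar n&=\frac1{1+\rho}\,\E\big[\hat\eta\,\widetilde\E_2\tanh g\big],\\
\bar q_1&=\E\big[(\widetilde\E_2\tanh g)^2\big],\qquad&
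\bar q_2&=\E\big[\widetilde\E_2\tanh^2g\big].
\end{aligned}
\end{equation}
\end{proposition}

With $J=0$ and $v=(1+\sqrt{\rho_P})^2/(1+\rho)^P$, this is \cite[Proposition 1]{AAAB}. The proof uses the following form of Guerra's formula.

\begin{lemma}\label{lem:der}
Let $\phi_b(x)=\zeta(x)-\zeta'(\bar q_b)x$. The function $\A_N(t)$ is continuous on $[0,1]$ and, uniformly in $t\in(0,1)$,
\begin{equation}\label{eq:der}
\A_N'(t)=\langle D\rangle_t+\frac12\Big[\phi_2(1)-(1-\theta)\langle\phi_2(q)\rangle_{t,2}-\theta\langle\phi_1(q)\rangle_{t,1}\Big]+o(1).
\end{equation}
This requires neither assumption, and remains true if $L$ and $D$ in \eqref{eq:Ht} are arbitrary functions of $\sigma$ and the dataset.
\end{lemma}

Appendix \ref{app:lemma} derives the lemma from \eqref{eq:logp}.

\begin{proof}[Proof of Proposition \ref{prop:unsup}]
At $t=0$ we have $H_0=\sum_ig_i\sigma_i-N\kappa(P-1)\bar n^P$, where the $g_i$ are independent copies of $g$. Thus $Z$ factorizes over the sites, and for every $N$
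\begin{equation}\label{eq:zero}
\A_N(0)=\ln2+\frac1\theta\,\E\ln\E_2\cosh^\theta g-\kappa(P-1)\bar n^P .
\end{equation}
The spin $\sigma_i$ has mean $\tanh g_i$ under $\omega$, and
\[
W=\prod_i\frac{\cosh^\theta g_i}{\E_2\cosh^\theta g_i}.
\]
Under $\E_2$ these factors are independent with mean one, so $\E_2[WF(g_i)]$ is the tilted average $\widetilde\E_2F(g)$ at site $i$. Since $m$, $n$ and $q$ are averages over the sites, the four right-hand sides of \eqref{eq:self} equal
\[
\langle m\rangle_0,\qquad\langle n\rangle_0,\qquad\langle q\rangle_{0,1},\qquad\langle q\rangle_{0,2}
\]
for every $N$. The assumptions at $t=0$ now give \eqref{eq:self}.

Next let $0<t<1$. The remainder $D$ is a fixed polynomial in the bounded variables $n_a$, and it vanishes when they all equal $\bar n$. Hence $\langle D\rangle_t\to0$ by Assumption \ref{ass:m}. By Assumption \ref{ass:q}, $\langle\phi_b(q)\rangle_{t,b}\to\phi_b(\bar q_b)=-(P-1)\zeta(\bar q_b)$. So \eqref{eq:der} gives
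\begin{equation}\label{eq:Gamma}
\A_N'(t)\longrightarrow\frac12\big[\phi_2(1)-(1-\theta)\phi_2(\bar q_2)-\theta\phi_1(\bar q_1)\big]=\Gamma .
\end{equation}
It also shows that $\A_N'$ is bounded uniformly in $N$ and $t$. By dominated convergence $\A_N(1)-\A_N(0)\to\Gamma$, which together with \eqref{eq:zero} is \eqref{eq:main}.
\end{proof}

The model was introduced in \cite{unsup} for even $P$. In that case no information on the magnetizations of the interpolating systems is needed.

\begin{corollary}\label{cor:end}
For even $P$, Proposition \ref{prop:unsup} remains true if the limits in Assumption \ref{ass:m} are assumed only at $t=1$.
\end{corollary}

The proof is in Appendix \ref{app:cor}.

\section{Supervised dense associative memories}\label{sec:sup}

\subsection{Model and definitions}

A teacher averages the examples of each archetype before the couplings are formed.

\begin{definition}
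The Hamiltonian of the supervised DAM is \eqref{eq:Hebb} with
\[
T_I^\mu=\mathcal R^{-P/2}\prod_{i\in I}\Big(\frac1M\sum_a\eta_i^{\mu,a}\Big).
\]
Following \cite[Section 3.1]{AAAB}, its pressure is given by Definition \ref{def:pressure} with $U=\kappa n^P$ and $v=1$.
\end{definition}

\subsection{1RSB analysis via a single density}

We keep the interpolation \eqref{eq:Ht}, with the same $L$ and with $D=\kappa n^P-L$. The next statement is \cite[Proposition 2]{AAAB}.

\begin{proposition}\label{prop:sup}
Suppose that the supervised model satisfies Assumption \ref{ass:m}, with $n$ in place of $n_a$, and Assumption \ref{ass:q}. Then \eqref{eq:main} and \eqref{eq:self} hold with $v=1$.
\end{proposition}

\begin{proof}
The proof of Proposition \ref{prop:unsup} used the form of $U$ only to obtain $\langle D\rangle_t\to0$ and the boundedness of $D$. Both still hold, because $D$ is now a polynomial in $n$ that vanishes at $\bar n$.
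\end{proof}

\section{Conclusions and outlooks}\label{sec:concl}

For both protocols, the 1RSB solution follows from one derivative of \eqref{eq:logp} and from the product structure at $t=0$. The existence of the limit and the self-consistency equations are consequences of the assumptions, so no stationarity principle has to be postulated.

As in \cite{AAAB}, the result is conditional: we do not determine the parameters for which the assumptions hold. We also do not decide when configurations that retrieve at most one archetype dominate the Hebbian partition function. By Proposition \ref{prop:gauss} below, for $P\ge3$ this is the only step missing between the Gaussian model, taken with the correct variance, and the unrestricted Hebbian one.

\appendix

\section{The Gaussian description of the slow noise}\label{app:gauss}

In \cite{AAAB}, Definition \ref{def:pressure} is motivated by applying the central limit theorem to each coupling. The couplings are dependent, so this alone does not control the pressure. Here we prove the replacement on the configurations that retrieve no archetype other than the first. We use Lindeberg's method, a standard route to universality in spin glasses \cite{Chatterjee,CarmonaHu}. Expansions and tail bounds for the contribution of one pattern appear in the work of Bovier and Niederhauser \cite{BN}.

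Choose $\varepsilon_N\to0$ with $\varepsilon_N\sqrt N\ge\ln N$, and set
\[
s_\mu(\sigma)=\max_a\frac1{\sqrt N}\Big|\sum_i\eta_i^{\mu,a}\sigma_i\Big|,\qquad
\Sigma_N=\big\{\sigma:\ s_\mu(\sigma)\le\varepsilon_N\sqrt N\ \text{ for all }\mu\ge2\big\}.
\]

\begin{proposition}\label{prop:gauss}
Let $P\ge3$. Take $v=(1+\rho_P)/(1+\rho)^P$ in the unsupervised case, $v=1$ in the supervised case, and $c_N=\beta N^{1-P}\sqrt{v(K-1)}$. Then, with no self-averaging assumption,
\[
\frac1N\ln\sum_{\sigma\in\Sigma_N}e^{NJm-\beta\mathcal H}-\A_N\longrightarrow0\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Constants $C$ do not depend on $N$. Write $-\beta\mathcal H=\sum_\mu V_\mu$ with $V_\mu=\beta N^{1-P}\sum_IT_I^\mu\sigma_I$, so that $|V_\mu|\le CN$ and $V_1=NU+O(1)$. Flipping all the data at one site preserves their law, so the $T_I^\mu$ are centred and uncorrelated. Expanding the square gives $\E(T_I^\mu)^2=v$. Thus $X$ has the law of $\sum_{\mu\ge2}G_\mu$, where the $G_\mu$ are independent centred Gaussian processes with the covariance of $V_\mu$. Their variance is $O(N^{2-P})$.

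By Newton's identities, $\sum_Ix_I$ is a polynomial of weighted degree $P$ in the power sums $\sum_ix_i^k$. For $k\ge2$ and $x\in[-1,1]^N$, these sums are at most $N^{k/2}$ in absolute value. This fact and Hoeffding's inequality give, respectively,
\begin{equation}\label{eq:tail}
|V_\mu|\le CN^{1-P/2}(1+s_\mu)^P,\qquad \mathbb P\big(s_\mu(\sigma)>y\big)\le2Me^{-y^2/2}.
\end{equation}
Let $\widehat V_\mu=V_\mu\mathbf 1\{s_\mu\le\ln N\}$, so that $|\widehat V_\mu|\le\delta:=CN^{1-P/2}(\ln N)^P$. Let $\widehat Z$ and $\widehat\omega$ be the partition function and the Gibbs measure on $\{-1,1\}^N$ with exponent $NJm+NU+\sum_{\mu\ge2}\widehat V_\mu$.

\emph{Step 1: the truncated model has the Gaussian pressure.} For a probability $\nu$ and a function $V$ on configurations,
\[
\Big|\ln\nu(e^V)-\nu(V)-\tfrac12\big(\nu(V^2)-\nu(V)^2\big)\Big|\le\tfrac43\,\nu\big(|V|^3e^{2|V|}\big).
\]
Indeed, for $h\in[0,1]$ the third derivative of $\ln\nu(e^{hV})$ is a third central moment under the tilted measure. Its modulus is at most $8\nu(|V|^3e^{|V|})\,\nu(e^{|V|})\le8\nu(|V|^3e^{2|V|})$, by Jensen's inequality and Chebyshev's association inequality.

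Replace the $\widehat V_\mu$ by the $G_\mu$ one at a time. At each step take for $\nu$ the Gibbs measure of all the other terms, which is independent of both. By \eqref{eq:tail}, the first and second moments of the two processes differ by $O(N^2e^{-(\ln N)^2/2})$. Both remainders have mean $O(\delta^3)$. Hence
\[
|\E\ln\widehat Z-N\A_N|\le CK\delta^3=O\big(N^{2-P/2}(\ln N)^{3P}\big)=o(N).
\]
Resampling the data of one archetype $\mu\ge2$ changes $\ln\widehat Z$ by at most $2\delta$. Resampling the data of the first archetype at one site changes it by $O(1)$. The Efron--Stein inequality gives $\operatorname{Var}\ln\widehat Z\le C(K\delta^2+N)=o(N^2)$. So $N^{-1}\ln\widehat Z-\A_N\to0$ in probability.

\emph{Step 2: the truncated model concentrates on $\Sigma_N$.} Deleting $\widehat V_\mu$ changes Gibbs probabilities by a factor of at most $e^{2\delta}$, and leaves a measure independent of $s_\mu$. Therefore
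\[
\E\,\widehat\omega(\Sigma_N^c)\le2MKe^{2\delta}e^{-(\ln N)^2/2}\longrightarrow0 .
\]
Restricting $\widehat Z$ to $\Sigma_N$ thus changes its logarithm by $o(1)$ in probability.

\emph{Step 3: on $\Sigma_N$ the truncation is negligible.} Let $\Delta_\mu=s_\mu^2\mathbf 1\{s_\mu>\ln N\}$. The first bound in \eqref{eq:tail} gives $|V_\mu-\widehat V_\mu|\le C\varepsilon_N^{P-2}\Delta_\mu$ on $\Sigma_N$. Integrating the second gives $\E e^{\Delta_\mu(\sigma)/4}\le1+4Me^{-(\ln N)^2/4}$. By Jensen's inequality and independence in $\mu$,
\[
\E\max_\sigma\sum_{\mu\ge2}\Delta_\mu(\sigma)\le4\ln\Big[2^N\big(1+4Me^{-(\ln N)^2/4}\big)^K\Big]=O(N).
\]
Hence $N^{-1}\sum_{\mu\ge2}|V_\mu-\widehat V_\mu|\to0$ in probability, uniformly on $\Sigma_N$. The three steps together prove the claim.
\end{proof}

We make no such claim for $P=2$. The free energy of the pairwise Hopfield model is determined by different methods in \cite{Ali}.

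\section{Proofs}

\subsection{Proof of Lemma \ref{lem:der}}\label{app:lemma}

Collect all the Gaussian variables in one vector $x=(\lambda,Y^{(1)},Y^{(2)})$. Since $H_t$ is affine in $x$, at fixed $N$ the functions below and their derivatives grow at most exponentially in $|x|$. This justifies the continuity in $t$, the differentiations under $\E$ and $\E_2$, and the integration by parts. For $0<t<1$,
\begin{equation}\label{eq:first}
\A_N'(t)=\frac1N\,\E\sum_\sigma p(\sigma)\,\partial_tH_t(\sigma)
=\langle D\rangle_t+\frac1N\sum_\sigma\E\big[(u_\sigma\cdot x)\,p(\sigma)\big],
\end{equation}
where $u_\sigma$ is the deterministic vector
\[
u_\sigma=\frac12\Big(\frac{c_N(\sigma_I)_I}{\sqrt t},\ -\frac{A_1\sigma}{\sqrt{1-t}},\ -\frac{A_2\sigma}{\sqrt{1-t}}\Big).
\]
Fix $\sigma$ and let $\partial=u_\sigma\cdot\nabla_x$. Gaussian integration by parts gives
\[
\E\big[(u_\sigma\cdot x)\,p(\sigma)\big]=\E\big[p(\sigma)\,\partial\ln p(\sigma)\big].
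\]
By \eqref{eq:Ht} and \eqref{eq:cov}, with $q=q(\sigma,\tau)$,
\[
\frac2N\,\partial H_t(\tau)=\zeta(q)-A_1^2q-A_2^2q+o(1)=\phi_2(q)+o(1).
\]
In $\E_2Z^\theta$ the variable $Y^{(2)}$ has been integrated out, so only the first two blocks of $u_\sigma$ act on it. The term $A_2^2q$ is then absent, and $\phi_1$ replaces $\phi_2$. Applying $\partial$ to the three terms of \eqref{eq:logp} therefore gives
\[
\frac2N\,\partial\ln p(\sigma)=\phi_2(1)-(1-\theta)\sum_\tau\omega(\tau)\phi_2(q)-\theta\sum_\tau\bar p(\tau)\phi_1(q)+o(1).
\]
The error comes only from \eqref{eq:cov}, so it is uniform in $t$, $\sigma$ and the disorder. Substituting in \eqref{eq:first} yields \eqref{eq:der}. \qed

\subsection{Proof of Corollary \ref{cor:end}}\label{app:cor}

We combine Guerra's bound with a linearization of the signal, in the spirit of Chen's treatment of spin glasses with a ferromagnetic interaction \cite{Chen}. The argument applies to both protocols.

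The equations for $\bar q_1$ and $\bar q_2$ used only Assumption \ref{ass:q}. For even $P$, convexity gives $D\ge0$ and $\phi_b\ge\phi_b(\bar q_b)$. The first inequality, with Lemma \ref{lem:der} and Assumption \ref{ass:q}, shows that $\liminf(\A_N-\A_N(0))\ge\Gamma$.

Let $f$ be $m-\bar m$ or $n-\bar n$, and let $h\in\mathbb R$. Replace $tD$ by $hf$ in \eqref{eq:Ht}, and call the resulting pressure $\mathcal B_N(t,h)$. At $t=0$ it factorizes, so $\Phi(h):=\mathcal B_N(0,h)$ does not depend on $N$. It is differentiable, with $\Phi(0)=\A_N(0)$ and $\Phi'(0)=\langle f\rangle_0$. We have
\[
\A_N+\langle hf-D\rangle_1\ \le\ \mathcal B_N(1,h)\ \le\ \Phi(h)+\Gamma+o(1).
\]
The left inequality is Jensen's, for the Gibbs measure at $t=1$. The right one follows from Lemma \ref{lem:der} with $(L+hf,0)$ in place of $(L,D)$, from $\phi_b\ge\phi_b(\bar q_b)$, and from the expression for $\Gamma$ in \eqref{eq:Gamma}. By hypothesis $\langle hf-D\rangle_1\to0$. Hence, for every $h$,
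\[
\Phi(0)+\Gamma\le\liminf\A_N\le\limsup\A_N\le\Phi(h)+\Gamma .
\]
Taking $h=0$ proves \eqref{eq:main}. Since $\Phi$ is minimal at $0$, we also get $\langle f\rangle_0=0$. The two choices of $f$ give the equations for $\bar m$ and $\bar n$. \qed

\end{document}
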